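# Safe subgame solving at every order of knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge-limited subgame solving (KLSS) refines a blueprint strategy using knowledge of a finite order $k$ in place of common knowledge. When applied at every information set, it is known to produce an affine equilibrium, provided that $k=1$ and the blueprint is an exact equilibrium. A safe variant is also known for $k=1$. We give a method that is safe at every information set, for every odd $k$ and every blueprint, and we determine how much such a method can gain. First, used throughout the game, it leaves exploitability $O(\log(2+n/k)/k)$, where $n$ bounds the number of the player's information sets in an order-$k$ knowledge set. Second, started in mid-game, it approaches the guarantee of common-knowledge maxmargin solving whenever the opponent's best response so far is unique. Without that condition, no safe method of finite order can do so. Third, if exploitability may rise by $\eta$, a different method replaces $n$ by $1/\eta$, so that the size of the knowledge sets no longer matters. We prove matching lower bounds for all three rates, the third for bounded numbers of continuation strategies.

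## 1 Introduction

Subgame solving improves a precomputed *blueprint* strategy during play. The standard methods for imperfect-information games [1, 2, 13] are *safe*, meaning that they never increase exploitability. To achieve this they construct the common-knowledge closure of the current information set (infoset), which is often far too large.

Zhang and Sandholm [17] proposed $k$-KLSS, which stops at knowledge of order $k$. A descendant of their method plays dark chess at a superhuman level [18]. Their guarantee for solving at every infoset [17, Theorem 9] is limited in three ways. It requires $k=1$, it requires an exact equilibrium blueprint, and it yields only an affine combination of equilibria, which may be exploitable. They left $1<k<\infty$ open. Liu et al. [11] later gave a safe variant for $k=1$. Safety alone, however, is also achieved by never leaving the blueprint. We know of no earlier bound on the exploitability that a safe method of order $k$ can reach from an arbitrary blueprint.

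We show that the theorem of [17] fails for unmodified $k$-KLSS at every odd $k\ge3$. We then introduce *anchored KLSS*, which removes all three limitations (Theorem 3), and we prove three quantitative results.

First, when anchored KLSS is used throughout the game, a blueprint of exploitability $\varepsilon$ becomes a strategy of exploitability at most
$$\min\Big\{\varepsilon,\ \frac{48}{k}\ln\Big(2+\frac{12n}{k}\Big)\Big\}$$
(Theorem 4). Below a constant multiple of this threshold, there are games in which no safe order-$k$ method can change the blueprint at all. The same holds for methods that promise only the affine guarantee of [17] (Theorem 7).

Second, when solving starts in mid-game, anchored KLSS stays exactly safe and comes within $O(\log\kappa/k)$ of the common-knowledge guarantee. Here $\kappa$ is a condition number that measures how nearly the opponent's earlier choices are tied (Theorem 5). The rate is optimal, and exact ties can rule out all safe progress (Theorem 8).

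Third, we determine what is gained by letting exploitability rise by $\eta$. For a bounded number of continuation strategies, the best worst-case exploitability at order $k$ is
$$\Theta\Big(\min\Big\{1,\ \frac1k\log\frac{\min\{n,1/\eta\}}{k}\Big\}\Big)\qquad\text{whenever }\min\{n,1/\eta\}\ge384k \tag{1}$$
(Theorems 4, 6 and 7). So exact safety has a cost that grows with $n$, whereas safety up to an error exponentially small in $k$ does not.

## 2 Notation and definitions

We use the model of [17]. A game is finite, zero-sum and of perfect recall, with a maximizer $\oplus$ and a minimizer $\ominus$. Utilities lie in $[0,1]$, and nature's probabilities $p$ are positive. Both players receive an observation at every nonterminal node. Hence the nonterminal nodes of each depth are partitioned into infosets for each player, whoever is to move.

Strategies $x,y$ are in sequence form. We write $u^*(x)=\min_y u(x,y)$ and $\operatorname{ex}(x)=\max_{z}u^*(z)-u^*(x)$. An *affine equilibrium* is a strategy that is an affine combination of Nash equilibrium (NE) strategies.

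The letters $I$ and $c$ denote $\oplus$-infosets, and $J$ denotes a $\ominus$-infoset. We write $I\sim J$ if they intersect. Two $\oplus$-infosets are *adjacent* if they intersect a common $J$, and $d$ is the resulting graph distance. For odd $k$, the *order-$k$ knowledge set* $I^k$ is the union of the $\oplus$-infosets within distance $(k-1)/2$ of $I$. The set $\overline{I^k}$ consists of these nodes and their descendants. A *continuation* $z_I$ or $y_J$ is a sequence-form strategy for the play from $I$ or $J$ onward.

**Definition 1.** A *method* takes a game, a blueprint $x$ and a starting depth $t$. It returns a strategy $x'$ that agrees with $x$ at depths less than $t$. If it randomizes, $x'$ is the expected strategy.

1. It has *order $k$* if, for each depth-$t$ infoset $I$, the continuation $x'_I$ depends on the utilities only through those in $\overline{I^k}$ and the function $u(x,\cdot)$.
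2. It is *$\eta$-safe* if $\operatorname{ex}(x')\le\operatorname{ex}(x)+\eta$ on all inputs, and *safe* if this holds with $\eta=0$.

The function $u(x,\cdot)$ supplies the blueprint's counterfactual values, which KLSS also uses. A depth is an *opening* if only nature moves at smaller depths. A method that starts at an opening covers every decision of $\oplus$.

For nested solving we need a slightly more general object than a game. A *position* at depth $t$ consists of a set $\mathcal I$ of $N$ depth-$t$ infosets of $\oplus$, weights $\omega_I>0$, and an affine function $b(y)$. Let $\mathcal J$ be the set of $\ominus$-infosets that meet some $I\in\mathcal I$. The payoff of continuations $z=(z_I)_{I\in\mathcal I}$ is
$$U(z,y)=b(y)+\sum_{J\in\mathcal J}y(J)\sum_{I\sim J}u_{IJ}(z_I,y_J),$$
where $u_{IJ}(z_I,y_J)=\omega_I\sum_\ell p(\ell)u(\ell)z_I(\ell)y_J(\ell)$ and $\ell$ ranges over the leaves below $I\cap J$. Put
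$$U^*(z)=\min_yU(z,y),\qquad q_{IJ}=\omega_I\sum_{h\in I\cap J}p(h),\qquad q_I=\sum_Jq_{IJ},\qquad q_J=\sum_Iq_{IJ}.$$
Then $0\le u_{IJ}\le q_{IJ}$. Distances in a position are measured within $\mathcal I$.

The *initial position* consists of the infosets with $x(I)>0$. It has $\omega_I=x(I)$, and $b$ is the payoff from leaves of depth at most $t$. There $U=u$ and $\sum_Jy(J)q_J\le1$.

In any position with blueprint $x$, backward induction over $\ominus$'s infosets $K$ gives
$$U(x,y)-U^*(x)=\sum_{K,a}y(Ka)\rho(Ka).$$
The *regrets* $\rho(Ka)$ are nonnegative, and each $K$ has an action of regret zero. Collect the terms at or below $J\in\mathcal J$ into $y(J)r_J(y_J)$, and all other terms into $r_0(y)$. Then $r_0\ge0$, $\min r_J=0$, and
$$U(z,y)-U^*(x)=r_0(y)+\sum_Jy(J)\Big[r_J(y_J)+\sum_{I\sim J}u_{IJ}(z_I-x_I,y_J)\Big].\tag{2}$$
Let $\Delta_J(z)$ be the minimum of the bracket over $y_J$. Note that $\Delta_J(z)\le q_J$. In the initial position, $\Delta_J(z)/q_J$ is the usual *margin* at $J$.

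## 3 Common-knowledge and knowledge-limited subgame solving

We now review the earlier methods. *Maxmargin* solving [13] maximizes the least margin in a connected component. Let $\mu_J\in[0,1]$ be the optimal value for the component of $J$. By (2), common-knowledge maxmargin solving guarantees the value
$$v_\infty=u^*(x)+\min_y\Big[r_0(y)+\sum_Jy(J)q_J\mu_J\Big].$$
*Reach* solving [1] also spends the opponent's earlier mistakes, which are recorded in $r_0$.

In $k$-KLSS [17], the blueprint is frozen outside $\overline{I^k}$ and the rest is solved. This is safe if the solution is only stored for later playthroughs. For $k=1$ it is also safe if solving is confined to an ancestor-closed set of pairwise nonadjacent infosets. Safe-1-KLSS [11] is safe at every infoset for $k=1$. The unfrozen variant of [18] is not safe in general. Regularizing toward the blueprint bounds the possible damage but does not eliminate it [9].

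The restriction to $k=1$ in the affine theorem of [17] cannot simply be dropped.

**Proposition 2.** *For every odd $k\ge3$ there are a game and an NE blueprint for which maxmargin $k$-KLSS, applied at every infoset, can return a strategy that has exploitability $1/4$ and is not an affine equilibrium.*

*Proof.* Take a path on $2k$ vertices with middle edge $ab$. Nature picks an edge, giving $ab$ probability $1/2$, and then a uniform endpoint. Player $\oplus$ sees the endpoint and $\ominus$ sees the edge. They play matching pennies for a payoff of $0$ or $1$ on the edge $ab$, and for payoff $0$ on the other edges.

Let $\xi_v$ be the probability of heads at $v$. The NE strategies are those with $\xi_a+\xi_b=1$, so the affine equilibria satisfy this equation too. Start from the uniform blueprint. The sets $I_a^k$ and $I_b^k$ are distinct, both contain $I_a\cup I_b$, and both have maxmargin value $0$. So the solve at $a$ may return $(\xi_a,\xi_b)=(1,0)$ while the solve at $b$ returns $(0,1)$. The agent then plays heads at both vertices. ∎

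## 4 Anchored subgame solving

Two things go wrong when KLSS is applied everywhere. Neighboring infosets may follow incompatible solutions, as above. Several solves may also each spend the same regret of the opponent. Our method addresses both. Proofs for this section are in Appendix A.

### 4.1 Safety by sharing the opponent's regret

Fix an odd $k$ and a position. Let $R=\lfloor(k-1)/6\rfloor$, and choose parameters $\beta>0$ and $s\in[0,1/N]$. With $(\cdot)_+$ denoting the positive part, define
$$\phi(d)=\big(e^{\beta(R+1-d)}-1\big)_+,\qquad w_{cI}=\frac{\phi(d(c,I))}{\sum_{c'\in\mathcal I}\phi(d(c',I))},\qquad \lambda_{cJ}=\sum_{I\sim J}\frac{q_{IJ}}{q_J}w_{cI}.$$
Then $\sum_cw_{cI}=\sum_c\lambda_{cJ}=1$. The *gadget* of an *anchor* $c\in\mathcal I$ has payoff
$$U_c(z,y)=s\,r_0(y)+\sum_Jy(J)\Big[\lambda_{cJ}r_J(y_J)+\sum_{I\sim J}w_{cI}u_{IJ}(z_I-x_I,y_J)-\tau_{cJ}\Big].\tag{3}$$
The *tolls* $\tau_{cJ}\ge0$ are chosen by the solver and represent improvement that it promises at $J$. An *answer* for $c$ is a choice of tolls and continuations $z^c$ with $U_c^*(z^c)\ge0$. The blueprint with zero tolls is always an answer.

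At infoset $I$, *anchored KLSS* does the following.

1. It privately draws an anchor $c$ with probability $w_{cI}$.
2. It computes an answer for $c$, by a rule that depends on the gadget and not on $I$.
3. It plays according to $z^c_I$ at the current depth.

The gadget is itself a position, with weights $\omega_Iw_{cI}$ on the infosets where $w_{cI}>0$. Fixing its depth-$t$ moves to those of $z^c$ gives a position at depth $t+1$ with blueprint $z^c$. The procedure repeats there.

This method has order $k$. The gadget's infosets lie within distance $2R$ of $I$, and their weights are determined within distance $3R\le(k-1)/2$. Regrets matter only at $\ominus$-infosets above, at or below a $J$ that the gadget meets, since elsewhere $\ominus$ can take an action of regret zero.

**Theorem 3.** *Anchored KLSS, applied in a nested fashion at every infoset from the starting depth on, is safe. This holds for every odd $k$, every blueprint, every starting depth and every choice of answers.*

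In particular, NE blueprints yield NE strategies, and no blueprint is ever updated. Answers need not be optimal, so they may be sought in any restricted strategy space that contains the blueprint.

Optimal answers give the following bound. Let $n$ bound the number of $\oplus$-infosets in any $I^k$ at the starting depth.

**Theorem 4.** *Start at an opening, with $\beta=\frac{12}{k}\ln(2+12n/k)$ and $s=0$. Let the first answer have zero tolls and maximize $U_c^*$. Then*
$$\operatorname{ex}(x')\le\min\Big\{\operatorname{ex}(x),\ \frac{48}{k}\ln\Big(2+\frac{12n}{k}\Big)\Big\}.$$

The bound does not involve the depth, the number of actions, or the size of the common-knowledge closure.

Safety at order 1 is due to Liu et al. [11], and our case $R=0$ should be regarded as a version of their result. Averaging overlapping local solutions is a known technique for distributed linear programs [7, 10]. The weights $w$ are a truncated form of the exponential mechanism [12]. What (3) adds is that every local solution is individually accountable to the blueprint, so the averaging error can never cause a loss.

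### 4.2 Safe progress in mid-game

If a game does not begin with nature's moves, its only opening is the root, and Theorem 4 says nothing useful. We therefore consider an arbitrary starting depth. The opponent can now steer play toward any $J$ at which we have lost value, and the natural benchmark is $v_\infty$.

Call the blueprint *$\kappa$-regular* at depth $t$ if it has a pure best response $y^*$ such that:

1. $q_J\ge1/\kappa$ for every $J\in\mathcal J$ with $y^*(J)=1$;
2. $u(x,y)\ge u^*(x)+1/\kappa$ for every pure $y$ that has $y(J)\ne y^*(J)$ for some $J\in\mathcal J$.

This holds for some finite $\kappa$ exactly when all pure best responses play to reach the same members of $\mathcal J$.

**Theorem 5.** *Start at any depth. Let $\kappa\ge\max\{N,k,2\}$, $\beta=42\ln\kappa/k$ and $s=\kappa^{-2}$. In the first solve, use the tolls $\tau_{cJ}=\alpha_cq_J(\lambda_{cJ}-\kappa^{-4})_+$, with the largest $\alpha_c\in[0,1]$ that admits an answer.*

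1. *The method is safe. If the blueprint is $\kappa$-regular, then $u^*(x')\ge v_\infty-350\ln\kappa/k$.*
2. *Suppose the first answer is only required to satisfy $U_c^*(z^c)\ge-\kappa^{-2}$. Then the method is $1/\kappa$-safe, and the same bound holds for every blueprint.*

In Theorems 4 and 5, the first answer is found by a single linear program. A wrong guess of the regularity of the blueprint does not endanger safety.

### 4.3 Safety up to an exponentially small error, at any size

The number $n$ can be enormous. A small relaxation of safety removes it from the bound.

Start at an opening. Suppose each $I$ has a *menu* of $A\ge1$ candidate continuations $z_{I1},\dots,z_{IA}$, and put $z_{I0}=x_I$. Menus may be fixed in advance or computed by order-1 methods. Let $v_{\rm menu}$ be the largest value $u^*(z)$ over strategies that play, at each $I$, some mixture of $z_{I0},\dots,z_{IA}$.

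**Theorem 6.** *For every odd $k$ and every $\eta>0$, there is an order-$k$ method, started at an opening, with*
$$u^*(x')\ge\max\Big\{u^*(x)-\eta,\ \ v_{\rm menu}-\frac{120}{k}\ln\Big(3A+\frac{360A}{\eta k}\Big)\Big\}.$$

If the menus list all pure continuations, then $v_{\rm menu}$ is the value of the game. For fixed $A$ and a fixed target exploitability, $\eta$ can then be exponentially small in $k$.

Alternatively, take $A=1$ and let the candidate be the output of 1-KLSS. The result is at most $\eta$ worse than the blueprint and at most $O(\log(2+1/(\eta k))/k)$ worse than 1-KLSS. These constants are the same in every game, although 1-KLSS alone can multiply exploitability by a factor linear in the size of the game [17].

The method does not use anchors. It runs optimistic exponential weights [15] with a one-step delay [6], from a prior concentrated on the blueprint, in the spirit of [5]. The simulated opponent has a quadratic regularizer weighted by our own probabilities, an idea from area convexity [8, 16]. We put that weight only on *deviations* from the blueprint. The regularization error is then proportional to how much we deviate, and this yields the first term of the maximum.

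## 5 Example of how anchored KLSS works

Return to the game of Proposition 2, and let $\xi^c$ be the answer for anchor $c$. Only the middle edge contributes to (3), and all regrets are zero. The condition $U_c^*\ge0$ therefore forces
$$w_{ca}\big(\xi^c_a-\tfrac12\big)+w_{cb}\big(\xi^c_b-\tfrac12\big)=0.$$
Different anchors may still break ties in opposite directions. But the agent plays $\xi_v=\sum_cw_{cv}\xi^c_v$, and summing the equation over $c$ gives $\xi_a+\xi_b=1$. The result is an NE however ties are broken.

## 6 Limits of safe subgame solving

The following bounds apply to every method in the sense of Definition 1. Such a method may see the whole tree and all of the blueprint's values, and it has unlimited computation.

**Theorem 7.** *Let $k$ be odd, $m\ge384k$, and $g=\min\{k+2,\lfloor\log_2(m/(48k))\rfloor\}$. Let $0<\varepsilon\le g/(192k)$. There is a game with an opening that has at most $m$ infosets of $\oplus$, each with two pure continuations, and a blueprint of exploitability $\varepsilon$, such that from this opening:*

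1. *every $1/m$-safe order-$k$ method leaves exploitability at least $\varepsilon/2$;*
2. *every order-$k$ method that always maps NE blueprints to affine equilibria returns the blueprint unchanged. This includes every safe method.*

Taking $m=\min\{n,1/\eta\}$ gives the lower bound in (1). The upper bound is Theorem 4 if $n\le1/\eta$, and Theorem 6 otherwise. For $\eta=0$, no bound on the number of continuations is needed. Part 2 shows that full safety has the same optimal rate as the much weaker affine guarantee.

**Theorem 8.** *Let $k$ be odd.*

1. *There are a game, a blueprint and a starting depth with $N=k+3$ at which every safe order-$k$ method has $u^*(x')=u^*(x)=v_\infty-1/8$.*
2. *Let $\kappa\ge(48k)^2$. There is a $\kappa$-regular instance with $N\le\kappa$ on which every safe order-$k$ method has*
$$u^*(x')\le v_\infty-\min\{1/16,\ \ln\kappa/(48k)\}.$$
*There is also an instance with $N\le\kappa$ on which every $1/\kappa$-safe order-$k$ method satisfies this inequality.*

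So the regularity condition in part 1 of Theorem 5 cannot be dropped, and both of that theorem's rates are optimal for $\kappa\ge(48k)^2$. Graphs of high girth, which we use for Theorem 7, are a standard source of locality lower bounds; see, for example, [3]. The chain argument for Theorem 8 is reminiscent of the electronic mail game [14].

## 7 Conclusions and future research

Finite-order knowledge suffices for safe subgame solving at every infoset and from every blueprint. We determined, up to constants, the worst-case progress that safety allows. Our methods are modifications of KLSS, and Proposition 2 shows that some change is needed. The constants are large, so for small $k$ only the safety statements have content. We have not run experiments.

Three questions remain.

1. Is there an analogue of Theorem 6 in mid-game when the opponent has few earlier choices?
2. What is the optimal dependence on $A$ in Theorem 6?
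3. Which of the rates survive depth limits and sampling of the knowledge sets?

## A Proofs

Two lemmas are shared by Theorems 4 and 5. Write $\underline w_{cJ}=\min_{I\sim J}w_{cI}$, so that $\underline w_{cJ}\le\lambda_{cJ}$. For a fixed $J$, let
$$D_c=\min_{I\sim J}d(c,I),\qquad n_J=|\{c:D_c\le R\}|,\qquad Z_J=\sum_c\phi(D_c).$$

**Lemma 9.** *Suppose $\beta\le1/2$ and $Z_J\ge n_J$. Then $\sum_c\underline w_{cJ}\ge1-2\beta$. Moreover, for all $c$ and all $I\sim J$,*
$$\underline w_{cJ}\ge(1-3\beta)w_{cI}-\beta/\phi(0).$$

*Proof.* The infosets meeting $J$ are pairwise adjacent, so $D_c\le d(c,I)\le D_c+1$ for $I\sim J$. For integers $d\le R$,
$$\phi(d+1)=e^{-\beta}(\phi(d)+1)-1\ge(1-\beta)\phi(d)-\beta,$$
and for $d>R$ both $\phi(d)$ and $\phi(d+1)$ vanish. Hence
$$\sum_c\phi(D_c+1)\ge(1-\beta)Z_J-\beta n_J\ge(1-2\beta)Z_J.$$
The denominator of $w_{cI}$ therefore lies in $[(1-2\beta)Z_J,Z_J]$. It follows that
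$$\underline w_{cJ}\ge\phi(D_c+1)/Z_J\qquad\text{and}\qquad\phi(D_c)/Z_J\ge(1-2\beta)w_{cI}.$$
Summing the first inequality over $c$ gives the first claim. Combining both with $Z_J\ge\phi(0)$ gives $\underline w_{cJ}\ge(1-\beta)(1-2\beta)w_{cI}-\beta/\phi(0)$, which implies the second. ∎

Let $m_{cJ}(z)$ be the minimum over $y_J$ of the bracket in (3), with the toll omitted. For $\varsigma\ge0$, and for $I$ with $w_{cI}>0$, define the *faded* continuation
$$z^\varsigma_I=x_I+(1-\varsigma/w_{cI})_+(z_I-x_I).$$

**Lemma 10.** $m_{cJ}(z^\varsigma)\ge(\underline w_{cJ}-\varsigma)_+\Delta_J(z)-q_J(\lambda_{cJ}-\underline w_{cJ})$.

*Proof.* Put $a_I=(w_{cI}-\varsigma)_+$ and $a=(\underline w_{cJ}-\varsigma)_+$. Then $a\le\lambda_{cJ}$, and $0\le a_I-a\le w_{cI}-\underline w_{cJ}$ for $I\sim J$. Since $r_J\ge0$ and $|u_{IJ}(z_I-x_I,y_J)|\le q_{IJ}$,
$$\lambda_{cJ}r_J(y_J)+\sum_Ia_Iu_{IJ}(z_I-x_I,y_J)\ge a\Big[r_J(y_J)+\sum_Iu_{IJ}(z_I-x_I,y_J)\Big]-\sum_Iq_{IJ}(w_{cI}-\underline w_{cJ}).$$
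The bracket is at least $\Delta_J(z)$, and the last sum equals $q_J(\lambda_{cJ}-\underline w_{cJ})$. ∎

### A.1 Theorem 3

We show by backward induction on depth that, in every position and for every blueprint $x$, the continuations $x'$ actually played satisfy $U^*(x')\ge U^*(x)$. This is trivial if $\mathcal I$ is empty.

Otherwise, let $\tilde z^c$ be the continuations played after anchor $c$ is drawn, including the effect of all later solves. They are well defined because answers do not depend on the true infoset. The inductive hypothesis, applied to the position that the gadget induces at the next depth, gives $U_c^*(\tilde z^c)\ge U_c^*(z^c)$.

The anchor is drawn privately, so $x'_I=\sum_cw_{cI}\tilde z^c_I$. Sum (3) over $c$ and compare with (2), using $\sum_cw_{cI}=\sum_c\lambda_{cJ}=1$. For every $y$ this gives
$$\begin{aligned}U(x',y)-U^*(x)&=(1-Ns)r_0(y)+\sum_Jy(J)\sum_c\tau_{cJ}+\sum_cU_c(\tilde z^c,y)\\&\ge(1-Ns)r_0(y)+\sum_Jy(J)\sum_c\tau_{cJ}+\sum_cU_c^*(z^c).\end{aligned}\tag{4}$$
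Every term on the right is nonnegative. ∎

### A.2 Theorem 4

By Theorem 3, it remains to show $\operatorname{ex}(x')\le4\beta$. We may assume $4\beta<1$, which forces $R\ge1$.

We first verify that $Z_J\ge n_J$. Anchors with $D_c\le R$ are within distance $R+1\le3R$ of any $I\sim J$, so $n_J\le n$. Let $h=\lfloor R/2\rfloor$. Since $R+1\ge k/6$,
$$\phi(h)\ge e^{\beta(R+1)/2}-1\ge1+12n/k\ge\max\{1,\ 2n/(R+1)\}.$$
If all $n_J$ of these anchors have $D_c\le h$, then $Z_J\ge n_J$. If not, a shortest path supplies $h+1\ge(R+1)/2$ anchors with $D_c\le h$, and then $Z_J\ge n\ge n_J$. So Lemma 9 applies, and $W_J:=\sum_c\underline w_{cJ}$ lies in $[1-2\beta,1]$.

At an opening, $y(J)=1$ for all $J$, $r_0=0$, and $\sum_Jq_J\le1$. Let $z$ be an NE strategy. By (2), $\sum_J\Delta_J(z)=\operatorname{ex}(x)$. The optimality of $z^c$ gives $U_c^*(z^c)\ge\sum_Jm_{cJ}(z)$. Now use (4), then Lemma 10 with $\varsigma=0$, then $\Delta_J(z)\le q_J$:
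$$u^*(x')-u^*(x)\ge\sum_J\big[W_J\Delta_J(z)-q_J(1-W_J)\big]\ge\sum_J\big[\Delta_J(z)-2q_J(1-W_J)\big]\ge\operatorname{ex}(x)-4\beta.\quad∎$$

### A.3 Theorem 5

Both safety claims follow from (4), since $N\kappa^{-2}\le1/\kappa$. For the value bound we may assume $\beta\le1/8$, as it is trivial otherwise. Put $\sigma=\kappa^{-4}$. We have $Z_J\ge\phi(0)\ge\kappa^7-1\ge\kappa^6\ge n_J$, so Lemma 9 applies. Averaging its second claim over $I\sim J$ with weights $q_{IJ}/q_J$ gives
$$\lambda_{cJ}-\underline w_{cJ}\le3\beta\lambda_{cJ}+\beta\kappa^{-6}.$$

Fix $c$. Let $\mu$ be the maxmargin value of its component, attained by $z$. We claim that $\alpha_c\ge(\mu-8\beta)_+$. The value $0$ is always feasible, so suppose $\mu>8\beta$ and set the tolls using $\mu-8\beta$ in place of $\alpha_c$.

For $J$ in the component, Lemma 10 and $\mu\le1$ give
$$m_{cJ}(z^\varsigma)/q_J\ge\mu\lambda_{cJ}-2(\lambda_{cJ}-\underline w_{cJ})-\varsigma\ge(\mu-6\beta)\lambda_{cJ}-2\beta\kappa^{-6}-\varsigma.$$
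Therefore
$$m_{cJ}(z^\varsigma)-\tau_{cJ}\ge q_J\big(2\beta\lambda_{cJ}-2\beta\kappa^{-6}-\varsigma\big).\tag{5}$$
This also holds outside the component, where $\lambda_{cJ}$ and the left side are zero. For every $y$,
$$U_c(z^\varsigma,y)\ge s\,r_0(y)+\sum_Jy(J)\big(m_{cJ}(z^\varsigma)-\tau_{cJ}\big).$$
In part 2, take $\varsigma=0$. Since $\sum_Jy(J)q_J\le1$, we get $U_c^*(z^0)\ge-2\beta\kappa^{-6}\ge-\kappa^{-2}$, and the claim follows.

In part 1, we find $\varsigma\in\{0,\sigma\}$ with $U_c(z^\varsigma,y)\ge0$ for all pure $y$. Suppose first that $y(J)\ne y^*(J)$ for some $J\in\mathcal J$. Replacing each $y_J$ by a continuation of zero regret changes neither $r_0(y)$ nor any $y(J)$. So regularity gives $r_0(y)\ge1/\kappa$. For either value of $\varsigma$,
$$U_c(z^\varsigma,y)\ge\kappa^{-3}-2\beta\kappa^{-6}-\kappa^{-4}\ge0.$$
It remains to handle those $y$ that agree with $y^*$ on $\mathcal J$. There are two cases.

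*Case 1: some $J_0$ with $y^*(J_0)=1$ meets an $I$ with $w_{cI}>\sigma$.* Take $\varsigma=0$. Lemma 9 gives $\lambda_{cJ_0}\ge\frac58\sigma-\frac18\kappa^{-6}\ge\sigma/2$. By (5) and $q_{J_0}\ge1/\kappa$,
$$U_c(z^0,y)\ge2\beta\big(\kappa^{-5}/2-\kappa^{-6}\big)\ge0.$$

*Case 2: there is no such $J_0$.* Take $\varsigma=\sigma$. If $y^*(J)=1$, then $z^\sigma$ equals the blueprint at every infoset of the gadget that meets $J$, and $\lambda_{cJ}\le\sigma$. So $m_{cJ}(z^\sigma)=\tau_{cJ}=0$ for all such $J$, and $U_c(z^\sigma,y)\ge0$.

This proves the claim. Every anchor with $\lambda_{cJ}>0$ lies in the component of $J$, so
$$\sum_c\tau_{cJ}\ge(\mu_J-8\beta)_+\,q_J(1-N\sigma)\ge q_J(\mu_J-8\beta-1/\kappa).$$
Also $Ns\,r_0(y)\le1/\kappa$ because $r_0\le1$, and $\sum_cU_c^*(z^c)\ge-1/\kappa$ in both parts. Substituting in (4) gives
$$u^*(x')\ge v_\infty-8\beta-3/\kappa\ge v_\infty-350\ln\kappa/k.\quad∎$$

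### A.4 Theorem 6

**Notation.** For $I\sim J$ and $0\le a\le A$, define the gain
$$\chi_{IaJ}(y)=u_{IJ}(z_{Ia}-x_I,y_J)/q_{IJ}\in[-1,1].$$
It is affine in $y_J$ and vanishes for $a=0$. Products of such arrays are taken entrywise. For an array $f$ and distributions $\theta_I$ on $\{0,\dots,A\}$, put
$$\bar f_{Ia}=\sum_J\frac{q_{IJ}}{q_I}f_{IaJ},\qquad\langle\theta,f\rangle=\sum_Iq_I\sum_a\theta_{Ia}\bar f_{Ia}.$$
Let $r(y)=\sum_Jr_J(y_J)\ge0$ and $G(\theta,y)=r(y)+\langle\theta,\chi(y)\rangle$. By (2), the mixture $\theta$ has payoff $u^*(x)+G(\theta,y)$ against $y$. Recall that $\sum_Iq_I\le1$.

**The method.** Let $T=(k+1)/2$ and $\nu=\min\{1,\eta k/120\}$. Let $\pi_0=1$, and $\pi_a=\nu/A$ for $a\ge1$. Set $\chi^j=S^j=0$ for $j\le0$. For $j\ge1$ define
$$\begin{aligned}
&P^j=S^{j-2}+2\chi^{j-2},\qquad\theta^j_{Ia}\propto\pi_a\exp(\bar P^j_{Ia}/60),\\
&y^j\in\arg\min_yF_j(y),\qquad F_j(y)=\sum_{i=1}^jG(\theta^i,y)+\langle\theta^{j+1},\chi(y)^2\rangle,\\
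&\chi^j=\chi(y^j),\qquad S^j=\sum_{i=1}^j\chi^i-(\chi^j)^2.
\end{aligned}$$
The definition is not circular, because $\theta^{j+1}$ uses only $y^1,\dots,y^{j-1}$. The method plays the mixture $\hat\theta=\frac1T\sum_{j=1}^T\theta^j$.

The function $F_j$ is a sum of convex quadratics, one for each $J$. We minimize each separately, with a fixed rule for ties. Then $\theta^j_I$ depends only on the subgames and the earlier iterates at $I$ and its neighbors. By induction, it depends only on data within distance $j-1\le(k-1)/2$ of $I$ for $j\le T$. So the method has order $k$.

**The opponent's inequality.** Put
$$\delta^j=\chi^j-\chi^{j-1},\qquad E_j=\langle\theta^j,(\delta^j)^2\rangle,\qquad V_j=\sum_{i=1}^jG(\theta^i,y^j),$$
with $E_0=V_0=0$. First-order optimality of $y^{j-1}$ for $F_{j-1}$, in the direction of $y^j$, gives
$$V_j-V_{j-1}\ge G(\theta^j,y^j)-2\langle\theta^j,\chi^{j-1}\delta^j\rangle.$$
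For $j=1$ this holds with equality. Since $S^j-S^{j-1}=\chi^j-2\chi^{j-1}\delta^j-(\delta^j)^2$, we obtain
$$V_j-V_{j-1}\ge r(y^j)+\langle\theta^j,S^j-S^{j-1}\rangle+E_j.\tag{6}$$

**Our inequality.** Define the convex function
$$\Phi(f)=60\sum_Iq_I\ln\sum_a\pi_a e^{\bar f_{Ia}/60}.$$
Its derivative at $P^j$ is $\langle\theta^j,\cdot\rangle$. Expanding the definitions gives
$$S^j-P^j=\delta^j+2\delta^{j-1}-(\chi^j+\chi^{j-2})(\delta^j+\delta^{j-1}).$$
So, entrywise, $|S^j-P^j|\le3|\delta^j|+4|\delta^{j-1}|\le14$ and $(S^j-P^j)^2\le25\big((\delta^j)^2+(\delta^{j-1})^2\big)$.

Use $e^v\le1+v+v^2$ for $|v|\le1$, then $\ln(1+v)\le v$, and then Jensen's inequality for the average over $J$. This gives
$$\Phi(S^j)\le\Phi(P^j)+\langle\theta^j,S^j-P^j\rangle+\tfrac1{60}\langle\theta^j,(S^j-P^j)^2\rangle.$$
Convexity gives $\Phi(S^{j-1})\ge\Phi(P^j)+\langle\theta^j,S^{j-1}-P^j\rangle$.

We have $|S^j-S^{j-1}|\le2$, and hence $|P^j-P^{j-1}|\le6$. So $\theta^j\le e^{12/60}\theta^{j-1}\le1.4\,\theta^{j-1}$ entrywise for $j\ge2$. Together with $\delta^0=0$, these facts give
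$$\Phi(S^j)-\Phi(S^{j-1})\le\langle\theta^j,S^j-S^{j-1}\rangle+\tfrac{25}{60}(E_j+1.4E_{j-1}).$$
Sum over $j\le T$. The last terms total at most $\sum_{j\le T}E_j$, so (6) yields
$$V_T\ge\sum_{j=1}^Tr(y^j)+\Phi(S^T)-\Phi(0).$$

Let $Q=\sum_Iq_I(1-\theta^{T+1}_{I0})\le1$. For every $y$ we have $\langle\theta^{T+1},\chi(y)^2\rangle\le Q$ and $F_T(y)\ge F_T(y^T)\ge V_T$. Also $\Phi(0)\le60\ln(1+\nu)$. Hence
$$T\,G(\hat\theta,y)\ge\sum_{j=1}^Tr(y^j)+\Phi(S^T)-Q-60\ln(1+\nu).\tag{7}$$

**Safety.** Let $M_I=\sum_{a\ge1}\pi_ae^{\bar S^T_{Ia}/60}$, so that $\Phi(S^T)=60\sum_Iq_I\ln(1+M_I)$. Since $|P^{T+1}-S^T|\le4$ and $e^{4/60}\le2$,
$$1-\theta^{T+1}_{I0}\le\frac{2M_I}{1+2M_I}\le2\ln(1+M_I).$$
Thus $Q\le\Phi(S^T)$. By (7), $G(\hat\theta,y)\ge-60\nu/T\ge-\eta$.

**Progress.** Let $\theta^*$ attain $v_{\rm menu}$. Every $\pi_a$ is at least $\nu/A$, so $\Phi(S^T)\ge\langle\theta^*,S^T\rangle-60\ln(A/\nu)$. Moreover,
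$$\sum_jr(y^j)+\langle\theta^*,S^T\rangle\ge\sum_jG(\theta^*,y^j)-1\ge T\big(v_{\rm menu}-u^*(x)\big)-1.$$
By (7),
$$v_{\rm menu}-u^*(x')\le\frac{2+60\ln(2A/\nu)}{T}\le\frac{120}{k}\ln\frac{3A}{\nu}.$$
Finally, $1/\nu\le1+120/(\eta k)$. ∎

### A.5 Theorem 7

**The game.** Take a graph $(V,E)$ and a function $f:V\to[-1,1]$. Nature picks a uniform edge and then a uniform endpoint $v$. At depth 2, $\oplus$ sees $v$ and $\ominus$ sees the edge. Player $\oplus$ privately passes or bets, and then $\ominus$ guesses the endpoint.

Passing pays $1/2$. Betting pays $1/2+(f(v)-1)/4$ if the guess is right, and $1/2+(f(v)+1)/4$ if it is wrong. If $\oplus$ bets at $v$ with probability $\xi_v$, then her best-response value conditional on the edge $vv'$ is
$$\tfrac12+\tfrac18h_{vv'}(\xi),\qquad h_{vv'}(\xi)=f(v)\xi_v+f(v')\xi_{v'}-|\xi_v-\xi_{v'}|.\tag{8}$$
The blueprint always passes, so $u(x,\cdot)$ does not depend on $f$.

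Let $\Gamma$ be the game with $f\equiv\delta$. Let $B_v$ be the ball of radius $(k-1)/2$ around $v$, and let $\Gamma_v$ have $f=\delta$ on $B_v$ and $f=-1$ elsewhere. An order-$k$ method outputs the same $\xi_v$ in $\Gamma$ and in $\Gamma_v$.

**The graph.** By Erdős and Sachs [4], for each $g\ge3$ there is a 3-regular graph of girth at least $g$ with fewer than $2^{g+1}$ vertices. Our $g$ is at least 3. Replace each edge of this graph by a path of length $L=\lceil(k+1)/g\rceil$. Note that $L\le\min\{k,4k/g\}$.

The resulting graph has $|V|\le|E|\le3L\,2^g\le m/16$. Its girth exceeds $k$, so each $B_v$ induces a tree. Set $\delta=4\varepsilon\le1/(12L)$.

**The games $\Gamma_v$.** Write $\operatorname{vol}$ for the sum of degrees and $\partial$ for the edge boundary. Let $C\subseteq B_v$ be nonempty and connected, with $b$ vertices of degree 3. Since $C$ induces a tree, $|\partial C|=b+2$.

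If $b=0$, then $C$ lies inside one subdivided edge, so $\operatorname{vol}C\le2L$. Otherwise each of its vertices of degree 2 lies on one of at most $3b$ subdivided edges, so $\operatorname{vol}C\le6Lb$. In both cases
$$\delta\operatorname{vol}C-|\partial C|\le-|\partial C|/2\le-1.$$
Summing over components shows that $\delta\operatorname{vol}C-|\partial C|\le-1$ for every nonempty $C\subseteq B_v$.

For $S\subseteq V$, put $C=S\cap B_v$ and
$$H(S)=\sum_{v'\in S}\deg(v')f(v')-|\partial S|=\delta\operatorname{vol}C-\operatorname{vol}(S\setminus B_v)-|\partial S|.$$
Each edge of $\partial C$ lies in $\partial S$ or has an endpoint in $S\setminus B_v$. So $H(S)\le\delta\operatorname{vol}C-|\partial C|\le-1$ if $C\ne\emptyset$. If $C=\emptyset\ne S$, then $H(S)\le-2$. Integrating over level sets,
$$\sum_{e\in E}h_e(\xi)=\int_0^1H(\{v':\xi_{v'}>a\})\,da\le-\max_{v'}\xi_{v'}.$$
Thus in $\Gamma_v$ we have $u^*(\xi)\le1/2-\max_{v'}\xi_{v'}/(8|E|)$. The blueprint is therefore the only NE strategy of $\Gamma_v$, and so its only affine equilibrium.

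**Conclusion.** A method as in part 2 must output $\xi_v=0$ in $\Gamma_v$. A $1/m$-safe method must output $\xi_v\le8|E|/m\le1/2$ there. The same then holds in $\Gamma$, for every $v$.

In $\Gamma$, (8) gives $u^*(\xi)\le1/2+\varepsilon\max_v\xi_v$, with equality at $\xi\equiv1$. So the blueprint has exploitability $\varepsilon$, and both parts follow. ∎

### A.6 Theorem 8

Use the games of A.5 on a cycle with $k+2$ vertices, with $0<\delta\le1/2$, and make two changes. First, $\ominus$ chooses the edge in place of nature. Second, she may instead choose a side branch, which is revealed to $\oplus$ at depth 2 after a dummy move of nature. In the side branch, passing pays $1/2-\gamma$ and betting pays $1$, where $0\le\gamma\le1/2$.

Solving starts at depth 2, where $N=k+3$. The blueprint always passes, so $u^*(x)=1/2-\gamma$. Every $q_J$ equals 1, so the blueprint is $\kappa$-regular when $\gamma=1/\kappa$. In $\Gamma$, the maxmargin value is $\delta/4$ on the cycle and $1/2+\gamma$ in the side branch. Hence $v_\infty=1/2+\delta/4$.

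Consider an $\eta$-safe order-$k$ method, and put $\zeta=\gamma+\eta$. By (8), its output in $\Gamma_v$ satisfies $h_e(\xi)\ge-8\zeta$ on every edge $e$. Take a path $v_0,v_1,\dots,v_{(k+1)/2}=v$ in which only $v_0$ lies outside $B_v$. The constraints along this path imply
$$(1-\delta)\xi_{v_1}\le8\zeta,\qquad(1-\delta)\xi_{v_{i+1}}\le(1+\delta)\xi_{v_i}+8\zeta\quad(i\ge1).$$
Let $a_i=\delta\xi_{v_i}/4+\zeta$ and $\varrho=(1+\delta)/(1-\delta)\le e^{3\delta}$. The two inequalities say that $a_1\le\varrho\zeta$ and $a_{i+1}\le\varrho a_i$. Therefore $\delta\xi_v/4\le\zeta e^{3\delta k}$.

This bound also holds in $\Gamma$, for every $v$. By (8), in $\Gamma$ we get
$$u^*(x')\le\tfrac12+\zeta e^{3\delta k}=v_\infty-\delta/4+\zeta e^{3\delta k}.$$

For part 1, take $\gamma=\eta=0$ and $\delta=1/2$. Then $u^*(x')\le1/2=u^*(x)=v_\infty-1/8$, and safety gives equality.

For part 2, take $(\gamma,\eta)=(1/\kappa,0)$ or $(0,1/\kappa)$, and let $\delta=\min\{1/2,\ \ln\kappa/(6k)\}$. Then $\delta\ge1/(6k)$, and
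$$\zeta e^{3\delta k}\le\kappa^{-1/2}\le\frac1{48k}\le\frac\delta8.$$
So $u^*(x')\le v_\infty-\delta/8$, as claimed. ∎
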